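# Isolation Beyond Parity Constraints: Tight Bounds for Monotone Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints, chosen without looking at the instance, reduce any nonempty subset of $\{0,1\}^n$ to a single point with probability $\Omega(1/n)$. Achim, Sabharwal and Ermon proposed monotone templates as a substitute for parity. We determine how well a single instance-independent monotone constraint can isolate. The optimal probability is $(1+o(1))/(n\ln n)$, and it is $(2+o(1))/(n\ln n)$ if inputs may be negated. For a single linear threshold constraint it is $\Theta(1/n^2)$.

The proposed templates do much worse. The best probability for polynomially many independently signed MAJORITY constraints, with any lengths and thresholds, is $n^{-\Theta(\log n)}$. For independent balanced TRIBES constraints it is at most $e^{-\Omega(n/\log n)}$. We also construct a polynomial-time monotone template that is optimal up to a constant factor. It gives two-sided constant-factor estimates of partition functions, provided that a uniform external field of strength $O(\log n)$ is added to the MAP objective.

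## 1 Introduction

Many algorithms for counting and probabilistic inference add random constraints to a problem and examine the solutions that survive (Chakraborty et al., 2013; Ermon et al., 2013). They descend from the procedure of Valiant & Vazirani (1986), which uses parity constraints to *isolate* a solution, that is, to make it the only survivor. Long parity constraints are difficult for solvers, and much work has gone into shortening them (Meel & Akshay, 2020).

Achim et al. (2016) took a different route. They built a hash family from an arbitrary Boolean *template* by permuting and negating its inputs at random. They advocated two monotone templates, MAJORITY and TRIBES, and used them to obtain lower bounds on partition functions. They also noted that these templates are too insensitive to give upper bounds.

This raises the question of how much of the power of parity any monotone template can retain. We study it for isolation, the most basic use of hashing. To our knowledge, the best previous guarantee for one monotone constraint is $\Omega(1/n^2)$, from the isolation lemma of Mulmuley et al. (1987). The only limitation we know of is the $O(1/n)$ bound of Dell et al. (2013), which holds for arbitrary constraints.

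In this paper we close this gap, including the leading constant. All our isolation results concern constraints chosen without looking at the instance. One constraint from a monotone templated family can isolate with probability $(2+o(1))/(n\ln n)$, and no better (Theorem 1). The template that attains this constant is not efficient, but a polynomial-time template loses only a constant factor (Theorem 2). The latter also gives upper and lower bounds on partition functions, once the MAP objective is tilted by a uniform field (Theorem 3).

We then turn to simpler templates. One linear threshold constraint cannot improve on the order $1/n^2$ (Theorem 4). Conjunctions of polynomially many independent MAJORITY constraints, or of independent balanced TRIBES constraints, isolate some sets with superpolynomially small probability (Theorems 5 and 6).

Our results concern statistical power only. The efficient template uses parity checks internally, and we do not claim that it speeds up solvers.

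## 2 Preliminaries

### 2.1 Isolation by Hashing

We identify a constraint with its *cell*, the set of points of $\{0,1\}^n$ that it accepts. A cell $C$ *isolates* $S$ if $|C\cap S|=1$.

**Definition 1.** *A* scheme *is a distribution over cells that depends only on $n$. Its* success probability *is $\min_{S\ne\emptyset}\Pr[C\text{ isolates }S]$.*

Parity constraints achieve $\Omega(1/n)$ (Valiant & Vazirani, 1986), and no scheme exceeds $O(1/n)$ (Dell et al., 2013). Procedures that may read a circuit for $S$ are the subject of recent conditional barriers (Ben Daniel, 2026a;b). Our bounds are unconditional and do not apply to such procedures.

The isolation lemma (Mulmuley et al., 1987) states that if $u_1,\dots,u_n$ are independent and uniform in $\{1,\dots,2n\}$, then $u\cdot x$ has a unique maximizer on $S$ with probability at least $1/2$. With $\theta$ uniform in $\{0,\dots,2n^2\}$, the constraint $u\cdot x\ge\theta$ therefore succeeds with probability at least $1/(4n^2+2)$.

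Our impossibility proofs use averaging. Suppose a random set $S$ is nonempty with probability $1-o(1)$, and each cell in some class isolates it with probability at most $p$. Then every scheme over that class has success probability at most $(1+o(1))p$. Implied constants are absolute, and $n$ is large.

### 2.2 Monotone Templates

Write $|x|$ for the Hamming weight of $x$, and $y\le x$ for the coordinatewise order. A *signed permutation* $\sigma$ permutes the coordinates and negates some of them.

**Definition 2** (Templated Hash Family; Achim et al., 2016). *For $f:\{0,1\}^n\to\{0,1\}$, a draw from $\mathcal H_f$ is the constraint $f(\sigma(x))=1$, where $\sigma$ is a uniformly random signed permutation.*

A cell is *monotone* if it is closed upward. It is *unate* if it becomes monotone after some coordinates are negated. Thus a monotone $f$ gives unate cells. A unate cell that meets a subcube contains the subcube's *top* vertex, the largest one in the cell's orientation.

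A monotone function changes value on only an $O(n^{-1/2})$ fraction of the edges of the cube (O'Donnell, 2014). So a balanced monotone template is far from pairwise independent, and the usual analysis of isolation does not apply to it.

## 3 Isolating with Monotone Functions

We begin with the limitation. The hard sets are random subcubes, thinned at a random density. Hiding the size of $S$ is also the idea behind the bound of Dell et al. (2013). The additional logarithm comes from Lemma 2.

**Lemma 1** (Thinning). *Let $J>1$, and let $\ln(1/\delta)$ be uniform in $[0,\ln J]$. Keep each point of a nonempty set $W$ independently with probability $\delta$. Then exactly one point is kept with probability $(1-1/J)^{|W|}/\ln J$.*

*Proof.* The density of $\delta$ is $1/(\delta\ln J)$ on $[1/J,1]$. So the probability is $\frac1{\ln J}\int_{1/J}^1|W|(1-\delta)^{|W|-1}\,d\delta$. □

Define a random chain of subcubes by $Q_n=\{0,1\}^n$, with $Q_{k-1}$ a uniformly random facet of $Q_k$. In the *downward* chain, the facet is instead obtained by setting a random free coordinate to 0.

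**Lemma 2** (Small Intersections Are Brief). *For every unate cell $C$ and all $K<k_0$,*
$$\sum_{k>k_0}\Pr\big[1\le|C\cap Q_k|\le K\big]\le\frac{2}{1-K/k_0}.$$
*For a monotone cell and the downward chain, the numerator 2 can be replaced by 1.*

*Proof.* Condition on $Q_k$, and suppose $1\le|C\cap Q_k|\le K$. Of the $2k$ facets, $k$ avoid the top vertex of $Q_k$. Such a facet meets $C$ only if its own top vertex lies in $C$, and these $k$ vertices are distinct. So at least $k-K$ of these facets miss $C$. Hence $Q_{k-1}$ misses $C$ with probability at least $(1-K/k_0)/2$.

In the monotone case the downward chain always chooses a facet that avoids the top vertex, which removes the factor $1/2$. Finally, the events "$Q_k$ meets $C$ and $Q_{k-1}$ does not" are disjoint for different $k$. □

For the matching construction we generate a monotone function from random terms, as Talagrand (1996) did. We use terms of all sizes, with geometrically varying density. For $\lambda\ge1$ put
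$$Z_\lambda(S)=\sum_{x\in S}\lambda^{|x|},\qquad \eta=(1+1/\lambda)^n-1 .$$
The binomial theorem gives
$$\sum_{y\le x,\ y\ne x}\lambda^{|y|}\le\eta\,\lambda^{|x|}.\tag{1}$$
A set $Y$ *generates* the monotone cell $\{x: y\le x\text{ for some }y\in Y\}$.

**Lemma 3** (Generators vs. Cells). *Let $Y$ be a random set with $\Pr[y\in Y]\le t\lambda^{|y|}$ for all $y$. The cell generated by $Y$ isolates $S$ with probability at least $\Pr[|Y\cap S|=1]-\eta\,tZ_\lambda(S)$.*

*Proof.* By (1), the probability that some point of $Y$ lies strictly below some point of $S$ is at most $\eta\,tZ_\lambda(S)$. Otherwise the cell meets $S$ exactly in $Y\cap S$. □

**Theorem 1.** *The optimal success probability is*
$$\frac{1+o(1)}{n\ln n}\ \text{ for one monotone cell,}\qquad \frac{2+o(1)}{n\ln n}\ \text{ for one unate cell.}$$
*The second value is attained by choosing a monotone $f$ at random and making one draw from $\mathcal H_f$.*

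*Proof. Upper bounds.* Let $k_0=\lceil n/\ln n\rceil$, $J=n/\ln^3n$ and $K=3J\ln n$. Choose $k$ uniformly in $\{k_0+1,\dots,n\}$, and let $S$ be $Q_k$ thinned as in Lemma 1. Then $S$ is nonempty with probability $1-o(1)$.

Fix a unate cell $C$, and apply Lemma 1 to $W=C\cap Q_k$. The conditional probability of isolation is zero if $W$ is empty, at most $1/\ln J$ if $|W|\le K$, and at most $n^{-3}$ if $|W|>K$. Since $K/k_0\to0$, Lemma 2 bounds the total probability by
$$\frac{2+o(1)}{(n-k_0)\ln J}+n^{-3}=\frac{2+o(1)}{n\ln n}.$$
For monotone cells, use the downward chain.

*Lower bounds.* Let $\lambda=n\ln n$, so that $\eta=O(1/\ln n)$. Given $t$, put each $y$ into $Y$ independently with probability $1-e^{-t\lambda^{|y|}}$, and let $f$ accept the generated cell. With $s=tZ_\lambda(S)$,
$$\Pr[|Y\cap S|=1]=e^{-s}\sum_{x\in S}\big(e^{t\lambda^{|x|}}-1\big)\ge se^{-s}.$$
By Lemma 3, $f$ isolates $S$ with probability at least $s(e^{-s}-\eta)$.

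Suppose $\ln Z_\lambda(S)\in[A,B]$. Put $\epsilon=(\ln n)^{-1/2}$, and choose $\ln(1/t)$ uniformly in $[A-\ln(1/\epsilon),\,B+\ln(1/\epsilon)]$. This covers every $s\in[\epsilon,1/\epsilon]$, so the probability of isolation is at least
$$\frac{\int_\epsilon^{1/\epsilon}(e^{-s}-\eta)\,ds}{B-A+2\ln(1/\epsilon)}=\frac{1-o(1)}{B-A+2\ln(1/\epsilon)}.$$
We may always take $A=0$ and $B=n\ln(1+\lambda)=(1+o(1))n\ln n$. This proves the monotone bound.

For a draw from $\mathcal H_f$, apply the same argument to $\sigma(S)$. Any fixed point of $S$ is mapped to a uniform point. So with probability $1-o(1)$ we have $\ln Z_\lambda(\sigma(S))\ge(n/2-n^{2/3})\ln\lambda$. Taking this value as $A$ gives $B-A=(1/2+o(1))n\ln n$. □

Monotonicity therefore costs exactly a logarithmic factor relative to parity. For comparison, any function on one level of the cube extends to a monotone function (Berkowitz, 1982). Guessing a level and then a hash length for that level succeeds with probability $\Omega(1/n^2)$. The construction above merges the two guesses into one, by treating each level as worth about $\log n$ hash bits.

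### 3.1 An Efficient Template

To evaluate a generated template at $x$, we must search for a generator below $x$. We turn this search into a decoding problem by taking the generators from alternant codes. The two properties we need, approximate universality and efficient decoding, are classical (MacWilliams & Sloane, 1977, Chapter 12).

Let $q=2^b$ be the least power of two exceeding $32n$, and identify $\mathbb F_q$ linearly with $\mathbb F_2^b$. Put
$$\Lambda=2b,\qquad \lambda=2^\Lambda=q^2,\qquad L^*=(\Lambda+1)n+2 .$$
For this $\lambda$ we have $\eta<0.001$.

**Definition 3** (Syndrome Template). *Fix distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. Choose $v_1,\dots,v_n\in\mathbb F_q\setminus\{0\}$ and $c_0,c_1,\ldots\in\mathbb F_q$ independently and uniformly. Let*
$$s_k(y)=c_k+\sum_i y_iv_i\alpha_i^k,$$
*and let $G(y)$ be the number of leading zeros of the bit string $s_0(y)s_1(y)\cdots$. For an integer $L\ge0$, the template $f_L$ accepts the cell generated by $\{y:\Lambda|y|+G(y)\ge L\}$.*

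Only the first $L$ bits of the string matter. So $O(n\log n)$ random bits specify all of $f_0,\dots,f_{L^*}$.

**Proposition 1.** *For integers $g,g'\ge0$ and points $y\ne y'$,*
$$\Pr[G(y)\ge g]=2^{-g},\qquad \Pr[G(y)\ge g,\ G(y')\ge g']\le1.04\cdot2^{-g-g'} .$$
*For $L\le L^*$, the monotone function $f_L$ can be evaluated in polynomial time.*

*Proof.* The string of any one point is uniform and independent of $v$. This proves the first claim. For the second, assume $g\le g'$. It suffices to show that the first $g$ bits of the differences
$$d_k=\sum_{i:\,y_i\ne y_i'}v_i\alpha_i^k$$
vanish with probability at most $1.04\cdot2^{-g}$.

Let $t=\lceil g/b\rceil$, and let $u$ be the distance between $y$ and $y'$. If $u<t$, the event forces $d_0=\dots=d_{u-1}=0$. This is impossible, since the Vandermonde matrix is invertible and the $v_i$ are nonzero. If $u\ge t$, condition on all but $t$ of the multipliers in the sum. The remaining ones map bijectively to $(d_0,\dots,d_{t-1})$, so each value of this vector has probability at most $(q-1)^{-t}$. The event thus has probability at most $2^{-g}(q/(q-1))^n<1.04\cdot2^{-g}$.

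To evaluate $f_L(x)$, accept if $\Lambda|x|\ge L$. Otherwise, a generator $y\le x$ at distance $d$ from $x$ has $G(y)>\Lambda d=2bd$. Hence $s_k(y)=0$ for all $k<2d$, and $e=x-y$ satisfies
$$\sum_ie_iv_i\alpha_i^k=s_k(x)\qquad(0\le k<2d).$$
These equations have at most one solution of weight at most $d$, and Reed–Solomon syndrome decoding finds it in polynomial time. We try every $d$ and check each candidate. □

**Theorem 2.** *Let $L$ be uniform in $\{1,\dots,L^*\}$. The monotone constraint $f_L(x)=1$ has success probability at least $1/(6L^*)=\Omega(1/(n\log n))$. The same holds for one draw from $\mathcal H_{f_L}$.*

*Proof.* Since $1\le Z_\lambda(S)\le(1+\lambda)^n$, some $L$ in the range has $s=2^{-L}Z_\lambda(S)\in(1/4,1/2]$. Let $X$ count the generators in $S$. By Proposition 1, $\mathbf EX=s$ and
$$\Pr[X=1]\ge\mathbf EX-\mathbf E[X(X-1)]\ge s-1.04s^2 .$$
By Lemma 3, this $L$ isolates $S$ with probability at least $s-1.04s^2-\eta s>1/6$. For a draw from $\mathcal H_{f_L}$, apply this to $\sigma(S)$. □

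## 4 Discrete Integration and Model Counting

We now use the syndrome template to estimate $Z=\sum_xw(x)$ for a nonnegative weight function $w$. The template accepts $x$ with probability roughly proportional to $\lambda^{|x|}$. Because this bias is known, we can cancel it by multiplying the MAP objective by $\lambda^{-|x|}$. In a graphical model, this adds the same unary potential, of strength $\ln\lambda=2\ln n+O(1)$, to each variable.

The resulting estimator belongs to the family of perturb-and-MAP methods (Hazan & Jaakkola, 2012) and leading-zero sketches (Alon et al., 1999). What is new is that each query carries just one constraint, and that constraint is monotone.

**Algorithm 1** MONOTONE-WISH$(w,n,T)$

> **for** $j=1,\dots,T$ **do**
>  Sample $f_0,\dots,f_{L^*}$ as in Definition 3.
>  **for** $L=0,\dots,L^*$ **do**
>   $M_L\leftarrow\max_x w(x)\lambda^{-|x|}$ subject to $f_L(x)=1$ (zero if infeasible).
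>  $\hat Z_j\leftarrow\max_L2^LM_L$
> **return** $\mathrm{Median}(\hat Z_1,\dots,\hat Z_T)$

**Theorem 3.** *Suppose the MAP queries are answered exactly, and $T\ge9\ln(2/\delta)$ is odd. For every $w\ge0$, Algorithm 1 returns a value in $[Z/8,\,4Z]$ with probability at least $1-\delta$. It makes $O(Tn\log n)$ queries.*

*Proof.* Assume $Z>0$, and consider one estimate $\hat Z$. By the definition of $f_L$,
$$\hat Z\le\max_x\max_{y\le x}\ w(x)\lambda^{|y|-|x|}2^{G(y)} .$$
We have $\Pr[2^{G(y)}\ge z]\le1/z$ for all $z>0$. A union bound and (1) give $\Pr[\hat Z>4Z]\le(1+\eta)/4<0.26$.

For the other direction put $z=Z/8$. If some $w(x)\ge z$, then the query $L=\Lambda|x|$ already gives $\hat Z\ge z$. Otherwise, let $g_x=\lceil\log_2(z/w(x))\rceil\ge1$ for each $x$ with $w(x)>0$. Let $X$ count the points with $g_x\le n$ and $G(x)\ge g_x$. For any such point, the query $L=\Lambda|x|+g_x$ gives $\hat Z\ge z$.

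The points with $g_x>n$ have total weight less than $z$. Hence $\mu=\mathbf EX\ge(Z-z)/(2z)=3.5$. By Proposition 1 and Cauchy–Schwarz,
$$\Pr[X>0]\ge\frac{\mu^2}{\mu+1.04\mu^2}>0.75 .$$
Each direction thus fails with probability at most $0.26$. By Hoeffding's inequality, the median fails with probability at most $2e^{-2(0.24)^2T}\le\delta$. □

For model counting, each query asks for a solution of minimum Hamming weight, so it is an optimization query and not a plain satisfiability query. The field cannot be dropped. For monotone constraints without negations, its strength is optimal up to a factor of $2+o(1)$.

**Proposition 2.** *Fix $\lambda>0$. Suppose an algorithm accesses $w$ only by asking for the maximum, and some maximizer, of $w(x)\lambda^{-|x|}$ over monotone cells. Then for some $w$ and some valid answers, it errs by a factor of at least $(1+1/\lambda)^{n/2}$ with probability at least $1/2$.*

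*Proof.* Let $w(x)=\lambda^{|x|}$. Let $w'$ agree with $w$ at the all-ones vector and vanish elsewhere. For both functions, the all-ones vector with value 1 answers every nonempty query. Their sums differ by the factor $(1+1/\lambda)^n$. □

## 5 Evaluation of Specific Templates

Table 1 compares Theorem 1 with what simpler constraints achieve. We prove the remaining new rows in this section.

*Table 1.* Optimal success probability of instance-independent isolation.

| Cell | Probability | Source |
|---|---|---|
| Arbitrary (attained by parity) | $\Theta(1/n)$ | known |
| One unate constraint | $(2+o(1))/(n\ln n)$ | Theorem 1 |
| One monotone constraint | $(1+o(1))/(n\ln n)$ | Theorem 1 |
| One halfspace | $\Theta(1/n^2)$ | Theorem 4 |
| Two jointly chosen halfspaces | $\Theta(1/n)$ | Proposition 3 |
| At most $\exp(n^{1/10})$ independent MAJORITY constraints, any thresholds | $n^{-\Theta(\log n)}$ | Theorem 5 |
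| Independent TRIBES constraints, each accepting at most $3/4$ of inputs | at most $e^{-\Omega(n/\log n)}$ | Theorem 6 |

### 5.1 Weighted Majority

A *halfspace* is a cell $\{x:u\cdot x\ge\theta\}$ with arbitrary real weights. The obstacle for halfspaces is that they must break many near-ties at once.

An *$(r,\ell)$-frame* is specified by $r$ disjoint pairs of coordinates and $\ell$ further coordinates. It consists of the $2^r$ points that have exactly one 1 in each pair, 1 on the $\ell$ further coordinates, and 0 elsewhere.

**Lemma 4.** *Let $U$ be a halfspace with nonnegative weights, and let $n/100\le r\le n/40$. Let $N_\ell=|P\cap U|$ for a uniformly random $(r,\ell)$-frame $P$. Then*
$$\sum_{0\le\ell\le3n/4-2r}\Pr[N_\ell=1]=O(1/n).$$

*Proof.* Let $T(K)=\sum_\ell\Pr[1\le N_\ell\le K]$, over the same range of $\ell$. We bound $T(K)$ in terms of $T(2K)$.

Call a pair *two-sided* if both of its settings occur in $P\cap U$. If $N_\ell\ge1$, at most $N_\ell-1$ pairs are two-sided. Indeed, a point $x^*$ maximizing $u\cdot x$ on $P$ lies in $U$. By linearity, so does the point obtained from $x^*$ by switching any one two-sided pair.

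Call the $\lfloor n/8\rfloor$ coordinates of least weight *light*, and the others *heavy*. Given the earlier pairs, each pair consists of two light coordinates with probability at least $1/200$. So, except with probability $e^{-\Omega(n)}$, there are at least $r/400$ light pairs.

Let $K\le r/800$. Let $E_\ell$ be the event that $1\le N_\ell\le K$ and that the last pair is light and not two-sided. By symmetry among the pairs,
$$\Pr[1\le N_\ell\le K]\le800\Pr[E_\ell]+e^{-\Omega(n)} .\tag{2}$$

Let $P'$ be the $(r-1,\ell)$-frame obtained by deleting the last pair. Its *pool* is the set of its $n'\ge n/4$ unused coordinates. For $e$ in the pool, $P'+e$ denotes $P'$ with coordinate $e$ set to 1. Then $P=(P'+e_1)\cup(P'+e_2)$ for two uniformly random distinct pool elements $e_1,e_2$.

Call $P'$ *critical* if it misses $U$, but $P'+e$ meets $U$ for every heavy $e$ in the pool. On $E_\ell$, one side of the last pair misses $U$, and the other meets $U$ using a light coordinate. So $P'$ is critical.

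Couple the frames $P'$ for successive $\ell$ by adding a random pool element at each step. At least half of the pool is heavy. So if $P'$ is critical, then with probability at least $1/2$ the next frame is the first to meet $U$. Therefore
$$\sum_\ell\Pr[P'\text{ is critical}]\le2 .\tag{3}$$

Let $\nu$ count the pool elements $e$ with $1\le|(P'+e)\cap U|\le K$. Given $P'$, both $e_1$ and $e_2$ are of this kind with probability
$$\pi=\frac{\nu(\nu-1)}{n'(n'-1)} .$$
In that event $1\le N_\ell\le2K$ and the last pair is two-sided. Fewer than $2K$ pairs are then two-sided, so symmetry gives
$$\mathbf E\pi\le(2K/r)\Pr[1\le N_\ell\le2K].\tag{4}$$

On $E_\ell$, one of $e_1,e_2$ is counted by $\nu$. Since $\nu/n'\le4/n+\sqrt\pi$,
$$\Pr[E_\ell]\le2\,\mathbf E\big[\mathbf 1\{P'\text{ is critical}\}\,(4/n+\sqrt\pi)\big].$$
Sum over $\ell$, and apply Cauchy–Schwarz with (3) and (4). Together with (2), this gives an absolute constant $A$ such that
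$$T(K)\le A/n+A\sqrt{K\,T(2K)/n}\qquad(K\le r/800).\tag{5}$$

Put $B=\max_{K\ge1}nT(K)/K^2$. For $K>r/800$, the trivial bound $T(K)\le n$ gives $nT(K)/K^2=O(1)$. For smaller $K$, (5) gives $nT(K)/K^2\le A+2A\sqrt B$. Hence $B=O(1)$, and $T(1)\le B/n$. □

**Theorem 4.** *The optimal success probability of one halfspace is $\Theta(1/n^2)$.*

*Proof.* The lower bound is the isolation lemma. For the upper bound, choose $R=\lfloor n/40\rfloor$ random disjoint pairs of coordinates. Choose $k$ further random *free* coordinates, where $k$ is uniform in $\{0,\dots,\lfloor n/4\rfloor\}$. Take a uniform point $x_0$. Let $S$ contain all points obtained from $x_0$ by flipping any of the pairs, both coordinates together, and any of the free coordinates.

The law of $S$ is invariant under signed permutations. So we may assume that the halfspace $U$ has nonnegative weights.

Let $r$ count the pairs on which $x_0$ has exactly one 1. Let $P\subseteq S$ consist of the points that equal 1 on all other pairs and on all free coordinates. Every point of $S$ lies below a point of $P$, so if $U$ isolates $S$, then it isolates $P$. The set $P$ is an $(r,\ell)$-frame for some $\ell$, and it is uniform given $(r,\ell)$.

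Except with probability $e^{-\Omega(n)}$, the pair $(r,\ell)$ lies in the range of Lemma 4. This is because $r$ is binomial with mean $R/2$, and the number $n-2r-\ell$ of unused coordinates is, given $k$, binomial with mean at least $0.35n$.

Now condition on $r$, and free the coordinates one at a time. Each step increases $\ell$ by one with probability $1/2$, independently, and otherwise leaves it unchanged. So each value of $\ell$ occurs for at most two values of $k$ in expectation, and has probability at most $8/n$. Lemma 4 now bounds the probability of isolation by $(8/n)\cdot O(1/n)+e^{-\Omega(n)}$. □

The restriction to one constraint is essential in Theorems 1 and 4. A second halfspace, facing the opposite way, recovers the order attained by parity.

**Proposition 3.** *Some scheme whose cells are intersections of two halfspaces has success probability $\Omega(1/n)$.*

*Proof.* Use coordinates in $\{-1,1\}$. Let $u$ be a standard Gaussian vector, and let $\theta$ be uniform in $[-2\sqrt n,2\sqrt n]$. For $\delta\le1$, consider the cell $\theta\le u\cdot x\le\theta+\delta$. It contains a given point with probability at least $\frac23\cdot\frac{\delta}{4\sqrt n}$. It contains two given points at Hamming distance $d$ with probability at most $\frac{\delta}{\sqrt d}\cdot\frac{\delta}{4\sqrt n}$. So it isolates $S$ with probability at least
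$$\frac{\delta}{4\sqrt n}\sum_{x\in S}\Big(\frac23-\delta\sum_{y\in S\setminus\{x\}}d_H(x,y)^{-1/2}\Big).$$

Suppose $2^{s-1}\le|S|\le2^s$ with $1\le s\le n$, and put $\rho_s=\max\{1,\ s/(20\ln(en/s))\}$. A Hamming ball of radius $\rho$ has at most $(en/\rho)^\rho$ points. So at most $2^{s/2}$ points lie at distance less than $\rho_s$ from $x$, and the inner sum is at most $2^{s+1}/\sqrt{\rho_s}$.

The choice $\delta=\sqrt{\rho_s}/(6\cdot2^s)$ therefore isolates $S$ with probability at least $\sqrt{\rho_s/n}/144$. Guess $s$ with probability proportional to $\rho_s^{-1/2}$. Since $\sum_s\rho_s^{-1/2}=O(\sqrt n)$, the success probability is $\Omega(1/n)$. □

### 5.2 MAJORITY and TRIBES

An *independent conjunction* first chooses a number $m$ and templates $f_1,\dots,f_m$ from any joint distribution. It then imposes one independent draw from each $\mathcal H_{f_j}$. This includes the variable-length families of Achim et al. (2016). In impossibility proofs we may condition on the templates.

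Let $d=\lfloor n^{1/5}\rfloor$, and fix a subcube $Q$ of dimension $D=2d$. A constraint *kills* $Q$ if it rejects all of $Q$. It *cuts* $Q$ if it is nonconstant on $Q$.

**Lemma 5** (Cuts Are Rarer than Kills). *Consider an independent conjunction of $m\le\exp(n^{1/10})$ monotone templates. The probability that no constraint kills $Q$ and at least $t$ constraints cut $Q$ is at most $2\gamma^t$, where $\gamma=O(n^{-1/5})$.*

*Proof.* Let $y^+$ and $y^-$ be the top and bottom vertices of the uniformly random subcube $\sigma(Q)$. Then
$$\Pr[y^+=y]=2^{D-n}\binom{|y|}{D}\Big/\binom nD,\qquad \Pr[y^-=y]=2^{D-n}\binom{n-|y|}{D}\Big/\binom nD .$$
For $|y|\ge n/2-n^{3/5}$, the second quantity exceeds the first by a factor of at most $(1+O(n^{-2/5}))^D\le1+\gamma$, where $\gamma=\Theta(n^{-1/5})$. By Hoeffding's inequality, $|y^-|<n/2-n^{3/5}$ has probability at most $\xi=\exp(-n^{1/5})$.

Let $\kappa_j$ and $\epsilon_j$ be the probabilities that constraint $j$ kills and cuts $Q$. By monotonicity,
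$$\kappa_j+\epsilon_j=\Pr[f_j(y^-)=0]\le(1+\gamma)\Pr[f_j(y^+)=0]+\xi=(1+\gamma)\kappa_j+\xi .$$
Thus $\epsilon_j/\gamma\le\kappa_j+\xi/\gamma$. By independence,
$$\mathbf E\big[\mathbf 1\{\text{no kill}\}\,\gamma^{-\#\text{cuts}}\big]=\prod_j(1-\kappa_j-\epsilon_j+\epsilon_j/\gamma)\le e^{m\xi/\gamma}\le2 .$$
Markov's inequality finishes the proof. □

A *MAJORITY template* here is any function $\mathbf 1\{\sum_{i\in A}x_i\ge\theta\}$. All lengths, thresholds and tie-breaking rules are allowed.

**Theorem 5.** *Among independent conjunctions of at most $\exp(n^{1/10})$ MAJORITY templates, the optimal success probability is $n^{-\Theta(\log n)}$. This order is attained with $\lceil\log_22n\rceil$ constraints and random thresholds.*

*Proof.* Group the free coordinates of $Q$ into $d$ pairs. Let $S$ contain the points of $Q$ with exactly one 1 in each pair. Each constraint is a linear inequality with coefficients in $\{-1,0,1\}$. Say that it *distinguishes* a pair if the pair's two coefficients differ.

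If $S$ is isolated, then no constraint kills $Q$, and every pair is distinguished by some constraint that cuts $Q$. Otherwise, switching an undistinguished pair would produce a second survivor.

Put $t=\lfloor(\log_2n)/100\rfloor$. By Lemma 5, the case of more than $t$ cuts contributes at most $2\gamma^t=n^{-\Omega(\log n)}$.

Now fix a set of at most $t$ constraints. Given their coefficients on the earlier pairs, each of them independently fails to distinguish the next pair with probability at least $1/8$. So they jointly distinguish all pairs with probability at most
$$(1-8^{-t})^d\le\exp(-\Omega(n^{0.17})).$$
There are at most $(m+1)^t=\exp(O(n^{0.1}\log n))$ such sets. The case of at most $t$ cuts is therefore negligible.

For the matching scheme, we adapt the proof of the isolation lemma. Take $m=\lceil\log_22n\rceil$ uniform points $z_1,\dots,z_m$. The *score* of $x$ is the vector whose $j$th entry counts the agreements of $x$ with $z_j$. Order the scores lexicographically.

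Fix a coordinate $i$, and condition on all other coordinates of the $z_j$. At most one value of the column $(z_{j,i})_j$ makes the best score in $S$ with $x_i=1$ equal to the best score with $x_i=0$. So the maximizer $x^*$ is unique with probability at least $1-n2^{-m}\ge1/2$.

Let constraint $j$ require at least $\theta_j$ agreements with $z_j$, where the $\theta_j$ are independent and uniform in $\{0,\dots,n\}$. With probability $(n+1)^{-m}$, the thresholds equal the score of $x^*$. Every survivor then has score at least that of $x^*$, so $x^*$ is the only survivor. □

A *TRIBES template* is an OR of disjoint ANDs of a common size. Achim et al. (2016) normally choose the parameters so that it is nearly balanced.

**Theorem 6.** *Every independent conjunction of TRIBES templates, each accepting at most $3/4$ of its inputs, has success probability at most $e^{-\Omega(n/\log n)}$.*

*Proof.* Let $f_j$ have ANDs of size $a_j$ and acceptance probability $\beta_j$. Then $a_j\le A\ln n\cdot\ln(1/\beta_j)$ for an absolute constant $A$. For $a_j\le2\log_2n$, this follows from $\beta_j\le3/4$. For larger $a_j$, it follows from $\beta_j\le n2^{-a_j}\le2^{-a_j/2}$.

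Let $S$ be a subcube of dimension $k$, and fix $x\in S$. If $x$ is isolated, then each of the $k$ free coordinates is pivotal at $x$ for some constraint. Given that constraint $j$ accepts $x$, it has at most $a_j$ pivotal coordinates, and their positions are uniformly random. So any $i$ specified coordinates are all pivotal with probability at most $(a_j/n)^i$.

Put $B=\sum_j\ln(1/\beta_j)$. Take a union bound over $x$ and over all assignments of the $k$ coordinates to constraints. The probability of isolation is at most
$$2^ke^{-B}\Big(\sum_j\frac{a_j}{n}\Big)^k\le e^{-B}B^k\Big(\frac{2A\ln n}{n}\Big)^k\le\Big(\frac{2Ak\ln n}{en}\Big)^k .$$
For $k=\lfloor n/(2A\ln n)\rfloor$ this is at most $e^{-k}$. □

## 6 Conclusion

This paper made two main contributions. First, we found the optimal probability with which one instance-independent monotone or unate constraint isolates a solution, and showed that halfspaces, MAJORITY and TRIBES fall short of it in the settings of Table 1. Second, we gave a polynomial-time monotone template that is optimal up to a constant and, with a logarithmic external field, supports two-sided discrete integration. It remains open whether templates with polynomial-size monotone circuits can reach the order $1/(n\log n)$.

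## References

Achim, T., Sabharwal, A., and Ermon, S. Beyond parity constraints: Fourier analysis of hash functions for inference. In *ICML*, pp. 2254–2262, 2016.

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

Ben Daniel, S. Constant-probability witness isolation implies NP ⊆ P/poly. arXiv:2609.29302, 2026a.

Ben Daniel, S. Near-inverse-linear barriers for explicit affine witness isolation. arXiv:2610.11432, 2026b.

Berkowitz, S. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

Chakraborty, S., Meel, K. S., and Vardi, M. Y. A scalable approximate model counter. In *CP*, pp. 200–216, 2013.

Dell, H., Kabanets, V., van Melkebeek, D., and Watanabe, O. Is Valiant–Vazirani's isolation probability improvable? *Computational Complexity*, 22(2):345–383, 2013.

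Ermon, S., Gomes, C. P., Sabharwal, A., and Selman, B. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013.

Hazan, T. and Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

Meel, K. S. and Akshay, S. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
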